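# Federated Learning With Probabilistic Synchronous Parallel: The Exact Worst-Case Failure Exponent of Convex SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Probabilistic Synchronous Parallel (PSP), a worker samples $\beta$ of the $P$ workers before each iteration and waits for those that are more than $s$ iterations behind. The existing convergence theorem for SGD under PSP assumes a distribution of lags, and it bounds a regret that can be small even when training fails on non-IID data. We analyse the barrier itself and measure the error on the federated objective. The setting is a parameter server with convex Lipschitz losses, a bounded domain and bounded stochastic gradients. Worker speeds are chosen by an adversary that knows all barrier samples in advance. For every $\beta\ge1$ and fixed $\varepsilon\in(0,1/2]$, with a tuned learning rate, the average error after $T\ge P(s+1)$ updates exceeds $O(\sqrt{P(s+1)/T})$ by $\delta$ with probability at most $2e^{-(1-\varepsilon)TJ(\delta)}$. The function $J$ is explicit, and we prove that it is the exact worst-case exponent. This gives the smallest sample size at which PSP has the same exponent as a full barrier. For noiseless gradients, we show that no algorithm under the same barrier does better at an evenly spaced set of error levels, and we find the exponent of non-uniform sampling at small errors.

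**Index Terms**—Federated learning, barrier control, asynchronous SGD, large deviations

## 1 INTRODUCTION

Federated Learning trains one model on data held by many devices. These devices differ in speed and in the data they hold. If each runs at its own pace, the fast ones supply most of the updates, and the model drifts towards their data.

A barrier limits this drift. *Bulk Synchronous Parallel* (BSP) keeps all workers in the same iteration, *Stale Synchronous Parallel* (SSP) allows a gap of $s$ iterations, and *Asynchronous Parallel* (ASP) allows any gap. *Probabilistic Synchronous Parallel* (PSP), due to Wang, Catterall and Mortier [2] and Zhao et al. [1], applies the SSP test to a random sample of $\beta$ workers.

A sample can miss the workers that have fallen behind, so the basic question about PSP is how likely training is to fail. Theorem 1 of [1] gives a tail bound for the regret of convex SGD, but it leaves three gaps. The lags are assumed to follow a fixed distribution, although the barrier makes them depend on each other. Each update is scored only on its own loss, so neglecting a worker's data is not penalised. Finally, there is no lower bound to show whether the tail is accurate.

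We close these gaps for a parameter server with convex Lipschitz losses, a bounded domain and bounded stochastic gradients. The learning rate is $\sigma/\sqrt t$, as in [1], and a worker keeps its sample while it waits. Let $\omega$ bound the oscillation of the difference between any two local losses. Our contributions are the following.

- We prove a finite-time tail bound for the average error on the federated objective, for every $\beta\ge1$ and every schedule (Theorem 1). With noiseless gradients, an excess error $\delta<\omega$ has probability at most $2(1-\delta/\omega)^{(1-\varepsilon)\beta T}$.
- We prove that the exponent in Theorem 1 is exact in the worst case, with or without gradient noise (Theorem 2). The deterministic term is also of optimal order for this SGD (Proposition 5).
- With noiseless gradients, at the error levels $\omega m/P$, we match the failure probability of SGD by a lower bound for all algorithms under PSP. The two bounds differ by a constant factor and an asymptotically negligible shift in the level (Theorem 3).
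- We find the exact sample size at which PSP reaches the exponent of a full barrier, for errors below the noise range (Corollary 1). For this criterion, it answers the tuning question left open in [1].
- For noiseless gradients and small errors, we find the exponent of every sampling strategy with independent, time-invariant draws (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 define the barrier and the training protocol. Section 5 proves the convergence theorem, Section 6 tests it against lower bounds, and Section 7 concludes.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Distributed Learning

The regret analysis of gradient descent [5] extends to delayed gradients [6]. For identical data and convex Lipschitz losses, Mishchenko et al. [7] obtain expected error $O(\sqrt{P/T})$ under arbitrary delays. Our Lemma 1 is this known argument.

Large deviations of sequential SGD have been studied for strongly convex [15] and non-convex [16] objectives. The closest exact result we know is that of Bajović et al. [17], who show that the failure exponent of consensus over IID random networks solves a minimum cut problem. Their principle, that the most likely way of staying disconnected sets the exponent, reappears here. In our problem an adversary also chooses the order of the updates, and the exponent depends on the size of the error.

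### 2.2 Barrier Control Methods

Ho et al. [3] bound the regret of SGD under SSP. Dai et al. [4] give a tail bound in terms of the moments of the staleness. The analysis of PSP in [1], [2] follows [4] and concerns

$$R[X]=\sum_{t=1}^T\big(f_t(\tilde x_t)-f_t(x^*)\big),$$

where $f_t$ is the loss used by update $t$ and $\tilde x_t$ is the model it read. It gives a Bernstein-type bound on the probability that $R[X]/T$ exceeds $O(T^{-1/2})+q+\delta$, where $q$ depends on the lag distribution. The range parameter in that bound may grow linearly in $T$, and exponential decay is deduced under a further assumption on the lags.

Checking a few random peers was studied earlier in parallel simulation [18]. Behfar and Mortier [19] consider synchronisation under correlated device failures.

### 2.3 Federated Learning

With non-IID data and arbitrary speeds, the guarantee of [7] contains a bias that does not vanish. The bias can be removed by letting the server assign work uniformly at random [8], by gathering gradients from all workers [11], [12], or by rescaling steps according to fixed computation times [10]. Irregular client participation is analysed in [13], [14].

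The closest high-probability result is by Erickson and Johansson [9], whose server assigns work uniformly at random in the non-IID case. The results of [9], [10] cover smooth non-convex losses and unbounded noise, so ours do not contain them. We know of no earlier exact failure exponent for SGD under a sampled barrier. Table 1 compares the settings.

**TABLE 1. Guarantees for Asynchronous Training**

| Work | Order of updates | Outcome on non-IID data | Type of guarantee |
|---|---|---|---|
| [1], [2] | Assumed lag distribution | Own-loss regret only | Upper tail bound |
| [7] | Arbitrary | Non-vanishing bias | Expectation |
| [10] | Fixed computation times | No bias | Expectation |
| [9] | Uniform assignment by server | No bias | Upper tail bound |
| This paper | Arbitrary, subject to PSP | No bias | Exact worst-case exponent |

## 3 PROBABILISTIC SYNCHRONOUS PARALLEL

There are $P\ge2$ workers, and $[P]=\{1,\dots,P\}$. *Job* $(i,k)$ is the $k$th iteration of worker $i$. The *clock* $n_i$ counts the jobs that worker $i$ has committed. Fix an integer staleness $s\ge0$ and put $h=s+1$. Worker $j$ *lags* job $(i,k)$ if $n_j<k-h$. When the job is about to start, this means that $j$ is more than $s$ iterations behind $i$.

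Under PSP, every job has an independent uniform sample $S_{i,k}\subseteq[P]$ of size $\beta$. The job may start once no member of its sample lags. A sample misses a given set of $m$ workers with probability

$$p_m=\binom{P-m}{\beta}\Big/\binom P\beta\le\min\Big\{\big(1-\tfrac mP\big)^\beta,\ \big(1-\tfrac\beta P\big)^m\Big\}\le e^{-\beta m/P}.\tag{1}$$

The sequence $-\ln p_m$ is convex, since $p_{m+1}/p_m=1-\beta/(P-m)$ decreases on $0\le m\le P-\beta$.

### 3.1 Compatibility

Most of the analysis applies to a wider class. In a *general barrier*, each job has an independent random family $\mathcal A_{i,k}$ of subsets of $[P]\setminus\{i\}$. The family contains the empty set, is closed under taking subsets, and has a law that does not depend on $k$. The job may start when its set of lagging workers belongs to $\mathcal A_{i,k}$. We write

$$p_i(B)=\mathbb P(B\in\mathcal A_{i,k}).$$

The barrier is *symmetric* if $p_i(B)=p_{|B|}$ for some numbers $p_0,\dots,p_{P-1}$. PSP is symmetric, and it includes the full SSP barrier ($\beta=P$) and ASP ($\beta=0$). Rules that tolerate a few lagging members of the sample are also symmetric.

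### 3.2 Sampling Strategy

Zhao et al. [1] try three strategies: keeping one fixed sample, drawing new samples, and drawing equally from a slow group and a fast group. We treat the second as the default. The first is a general barrier, and so is the third when the groups are held fixed. Section 6.4 compares them.

## 4 IMPLEMENTATION

Worker $i$ has a loss $f_i$ on a set $\mathcal X\subset\mathbb R^d$. The federated objective is $\bar f=\frac1P\sum_if_i$, with minimiser $x^*\in\mathcal X$. Training follows Algorithm 1, where $\Pi$ is the Euclidean projection onto $\mathcal X$ and $\eta_t=\sigma/\sqrt t$.

**Algorithm 1. SGD With a Sampled Barrier.**

```
Server (starting from x_1 in X):
  on the t-th commit, which carries gradient g_t:
      x_{t+1} <- Π(x_t - η_t g_t)
Worker i, for k = 1, 2, ...:
  wait until the barrier admits job (i,k)
  start:  read the server's model and compute a stochastic
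          subgradient of f_i at it
  commit: deliver the subgradient and set n_i <- k
```

Commit $t$ comes from worker $i_t$, and $\tilde x_t$ is the model that this job read. The analysis in [1] assumes bounded iterates and random lags. Here the projection ensures boundedness, and the protocol takes the place of the lag model.

A *scheduler* chooses the order of all starts and commits, subject only to the barrier, and it never stops. This is always possible, because a worker with the smallest clock is never blocked. The scheduler knows the losses, all past and future barrier samples, and the gradients of all jobs already started.

Formally, number the jobs in the order in which they start. Let $\mathcal F_0$ contain the randomness of the barrier and the scheduler, and let $\mathcal F_r$ add the gradients of the first $r$ jobs. The identity of job $r$ and the model it reads are $\mathcal F_{r-1}$-measurable. We make three assumptions.

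- **(A1)** $\mathcal X$ is compact and convex, with diameter at most $D$. Each $f_i$ is convex and $L$-Lipschitz.
- **(A2)** Each difference $f_i-f_j$ is $\zeta$-Lipschitz, and its maximum and minimum on $\mathcal X$ differ by at most $\omega$. Here $\zeta,\omega>0$.
- **(A3)** The gradient $g$ of job $r$ has $\|g\|\le L$, and $\mathbb E[g\mid\mathcal F_{r-1}]$ is a subgradient of that worker's loss at the model read. The noise $\xi=g-\mathbb E[g\mid\mathcal F_{r-1}]$ satisfies $|\langle\xi,x-x'\rangle|\le\nu$ for all $x,x'\in\mathcal X$.

The values $\zeta=2L$ and $\omega=\nu=2LD$ are always valid, so no similarity of the data is required. Noiseless gradients have $\nu=0$.

## 5 CONVERGENCE ANALYSIS

We score each model on the data of all workers:

$$\bar R=\sum_{t=1}^T\big(\bar f(\tilde x_t)-\bar f(x^*)\big).$$

This equals $R[X]$ when all workers have the same loss. By convexity, $\bar R/T$ bounds the error of the averaged model $\frac1T\sum_t\tilde x_t$. Table 2 collects the notation.

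**TABLE 2. Notation**

| Notation | Explanation |
|---|---|
| $P,\ T$ | Numbers of workers and of updates |
| $\beta,\ s,\ h$ | Sample size, staleness, and $s+1$ |
| $p_m$ | Probability of overlooking $m$ lagging workers |
| $L,\ D,\ \sigma$ | Gradient bound, diameter, initial learning rate |
| $\zeta,\ \omega$ | Lipschitz constant and oscillation of $f_i-f_j$ |
| $\nu$ | Range of the gradient noise |
| $V$ | $2\sigma L\sqrt T$, a bound on $L\sum_{t\le T}\eta_t$ |

For $\theta\ge0$, with $\ln0=-\infty$, define

$$\Lambda(\theta)=\max_{0\le m<P}\Big\{\frac{\theta\omega m}P+\ln p_m\Big\},\qquad J(\delta)=\sup_{\theta\ge0}\big\{\theta\delta-\ln\cosh(\nu\theta)-\Lambda(\theta)\big\}.\tag{2}$$

Since $p_0=1$, we have $\Lambda\ge0$.

**Theorem 1 (SGD under PSP, tail of the federated error).** *Assume (A1)–(A3), and run Algorithm 1 under PSP with $1\le\beta\le P$ and any scheduler. Let $0<\varepsilon\le1/2$, and put $\kappa=s+2+2\ln(9/\varepsilon)$ and*

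$$\Delta_T=\frac1{\sqrt T}\Big(\frac{D^2}{2\sigma}+2\sigma PL(L+\kappa\zeta)\Big)+\frac{2P(\nu+\kappa\omega)}T.$$

*Then, for all $T\ge1$ and $\delta>0$,*

$$\mathbb P\Big(\frac{\bar R}T\ge\Delta_T+\delta\Big)\le2e^{-(1-\varepsilon)TJ(\delta)}.\tag{3}$$

In words, a single sampled peer is enough for convergence to the federated optimum, whatever the speeds and the data. Further samples make failure less likely. The staleness affects $\Delta_T$ but not the exponent.

For fixed $\varepsilon$, $\sigma=D/(L\sqrt{Ph})$ and $T\ge Ph$, taking $\zeta\le2L$ and $\omega,\nu\le2LD$ gives

$$\Delta_T=O\big(LD\sqrt{P(s+1)/T}\big).\tag{4}$$

A union bound over all $P^T$ orders of updates would lose the exponent. The proof therefore cuts time into $O(\sqrt T)$ blocks and records the clocks only at the ends of blocks. A random choice of the cuts makes this record sufficient to bound the error with no loss in the leading constant.

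### 5.1 From Error to Sequence Inconsistency

The lemmas in this subsection and the next hold for every general barrier.

**Lemma 1 (delayed gradient descent, after [5], [6], [7]).** *In every execution, for every $u\in\mathcal X$ and every interval $I\subseteq[T]$,*

$$\sum_{t\in I}\langle g_t,x_t-u\rangle\le\frac{D^2\sqrt T}{2\sigma}+\frac{LV}2,\qquad\sum_{t=1}^T\|x_t-\tilde x_t\|\le(P-1)V.\tag{5}$$

*Consequently,*

$$\sum_{t=1}^T\langle g_t,\tilde x_t-u\rangle\le\frac{D^2\sqrt T}{2\sigma}+PLV.\tag{6}$$

*Proof.* Projection is non-expansive, so

$$\langle g_t,x_t-u\rangle\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_tL^2}2.$$

Since $1/\eta_t$ increases, the first terms sum over $I$ to at most $D^2/(2\eta_T)$. Commit $t$ moves the model by at most $L\eta_t$, and at most $P-1$ other jobs are then in progress. This proves (5), and (6) follows from $\|g_t\|\le L$. ∎

With exact subgradients, (6) gives $R[X]=O(\sqrt T)$ in every execution, for any sequence of convex $L$-Lipschitz losses and even under ASP. In this protocol, therefore, the regret studied in [1] converges with certainty and does not detect the barrier. The barrier is needed to control $\bar R$.

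Partition $[T]$ into consecutive blocks with ends $0=e_0<e_1<\dots<e_{M'}=T$. A *profile* $c$ on this partition is a coordinatewise non-decreasing list of integer vectors $0=n^0,n^1,\dots,n^{M'}$ with $\sum_in_i^b=e_b$. An execution has the profile formed by its clocks at the ends of the blocks.

Let $b(i,k)=\min\{b:n_i^b\ge k\}$, with $\min\emptyset=\infty$. Exactly $T$ jobs have a finite block. The *inconsistency* of the profile is

$$N(c)=\#\{(i,j,k):b(i,k)<b(j,k)\}.$$

We choose the blocks with a randomly shifted grid, a standard device in geometric approximation [20]. Put $v_t=L\sum_{t'<t}\eta_{t'}$. For $U\in[0,1)$, group the times $t$ by the value of $\lfloor\zeta v_t/\omega+U\rfloor$. This partition does not depend on the execution, and it has at most

$$M=\lceil\zeta V/\omega\rceil+1\le\zeta V/\omega+2\tag{7}$$

blocks. Let $c_U$ be the profile of the execution on it. Finally, let $Z$ be the sum of $\langle\xi,x^*-\tilde x\rangle$ over the first $T$ jobs to start, where $\xi$ and $\tilde x$ are the noise and the model of the job.

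**Lemma 2 (error and inconsistency).** *Put $\Gamma_T=D^2\sqrt T/(2\sigma)+P(L+\zeta)V+2P\nu$. In every execution,*

$$\bar R\le\Gamma_T+Z+\frac\omega P\int_0^1N(c_U)\,dU.$$

*Proof.* Define $\psi_{ij}(x)=(f_j-f_i)(x)-(f_j-f_i)(x^*)$. Then $\psi_{ji}=-\psi_{ij}$ and $|\psi_{ij}|\le\omega$, and

$$\bar R=\sum_t\big(f_{i_t}(\tilde x_t)-f_{i_t}(x^*)\big)+\frac1P\sum_t\sum_j\psi_{i_tj}(\tilde x_t).$$

By convexity, the first sum is at most the left side of (6) with $u=x^*$, plus the sum of $\langle\xi,x^*-\tilde x\rangle$ over the $T$ committed jobs. At commit $T$, at most $T+P-1$ jobs have started. Hence this noise sum differs from $Z$ by at most $2P\nu$. By (5), replacing $\tilde x_t$ with $x_t$ in the second term costs at most $\zeta PV$.

It remains to prove

$$\sum_t\sum_j\psi_{i_tj}(x_t)\le\omega\int_0^1N(c_U)\,dU.\tag{8}$$

Group the terms on the left by the iteration number $k$ and the unordered pair $\{i,j\}$. If $(i,k)$ and $(j,k)$ are commits $t,t'\le T$, the group contributes

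$$\psi_{ij}(x_t)-\psi_{ij}(x_{t'})\le\omega\min\{1,\ \zeta|v_t-v_{t'}|/\omega\}.$$

For uniform $U$, this minimum is exactly the probability that $t$ and $t'$ lie in different blocks. If only one of the two jobs is committed by time $T$, the group contributes at most $\omega$, and $b(i,k)\ne b(j,k)$ for every $U$. If neither is committed, it contributes nothing.

In each case the contribution is at most $\omega\,\mathbb P_U(b(i,k)\ne b(j,k))$. Summing over the groups gives (8). ∎

### 5.2 Probability of an Inconsistent Sequence

For a job with a finite block, let

$$B_{i,k}=\{j:n_j^{b(i,k)}<k-h\}$$

be the workers that still lag it at the end of that block. Taking the sum and product over these $T$ jobs, put

$$y(c)=\frac1P\sum|B_{i,k}|,\qquad w(c)=\prod p_i(B_{i,k}).$$

**Lemma 3 (cost of a profile).** *For $\theta\ge0$, we have $\mathbb Ee^{\theta Z}\le\cosh(\nu\theta)^T$. For every fixed profile $c$,*

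$$\mathbb E\big[e^{\theta Z}\,\mathbf 1\{\text{the execution has profile }c\}\big]\le w(c)\cosh(\nu\theta)^T.$$

*Proof.* By convexity of the exponential, a mean-zero variable in $[-\nu,\nu]$ has moment generating function at most $\cosh(\nu\theta)$. Conditioning job by job, in order of starting, gives $\mathbb E[e^{\theta Z}\mid\mathcal F_0]\le\cosh(\nu\theta)^T$.

Suppose that the execution has profile $c$. Clocks never decrease, so every member of $B_{i,k}$ lagged job $(i,k)$ when it started. Since $\mathcal A_{i,k}$ is closed under subsets, $B_{i,k}\in\mathcal A_{i,k}$ for all $T$ jobs. These sets are fixed by $c$, so this last event belongs to $\mathcal F_0$ and has probability $w(c)$. ∎

The next lemma weighs the number of profiles against their cost, in the manner of a Peierls argument [21].

**Lemma 4 (counting profiles).** *Fix a partition with at most $M$ blocks, and let $0<\varepsilon\le1$. Every profile on it satisfies*

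$$N(c)/P\le y(c)+hPM/2,\tag{9}$$

*and the sum over all profiles on it satisfies*

$$\sum_ce^{-\varepsilon y(c)}\le\exp\Big(PM\big(\varepsilon h/2+\ln(9/\varepsilon)\big)\Big).\tag{10}$$

*Proof.* Consider a triple $(i,j,k)$ counted by $N(c)$ with $j\notin B_{i,k}$, and let $b=b(i,k)$. Then $n_j^b<n_i^b$ and $n_j^b<k\le n_j^b+h$. For each $b$ there are at most $P^2/2$ such pairs $(i,j)$, each with at most $h$ values of $k$. This proves (9).

Let $\ell_i^b=n_i^b-n_i^{b-1}$, which is the number of $k$ with $b(i,k)=b$. These integers determine $c$, and

$$\sum_b|\ell_i^b-\ell_j^b|\le2\,\#\{k:b(i,k)\ne b(j,k)\}.$$

Over all ordered pairs $(i,j)$, the right side sums to $4N(c)$. The mean $\bar\ell^b=(e_b-e_{b-1})/P$ is fixed by the partition, and the triangle inequality gives

$$\sum_{i,b}|\ell_i^b-\bar\ell^b|\le4N(c)/P.$$

Together with (9), this yields

$$\sum_ce^{-\varepsilon y(c)}\le e^{\varepsilon hPM/2}\prod_{i,b}\ \sum_{\ell\in\mathbb Z}e^{-\varepsilon|\ell-\bar\ell^b|/4}.$$

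The sum of a non-negative unimodal function over the integers is at most its maximum plus its integral. Each factor is therefore at most $1+8/\varepsilon\le9/\varepsilon$. ∎

*Proof of Theorem 1.* Fix $\theta\ge0$ and $U$. Put $\theta'=(1-\varepsilon)\theta$ and $K=PM\big(h/2+2\ln(9/\varepsilon)\big)$. By (2), and by (1) with $\beta\ge1$, every profile satisfies

$$we^{\theta\omega y}\le e^{T\Lambda(\theta)},\qquad w\le e^{-y}.\tag{11}$$

If $y>K$, it follows that

$$we^{\theta\omega(y-K)}=\big(we^{\theta\omega y}\big)^{1-K/y}\,w^{K/y}\le e^{T\Lambda(\theta)-K},$$

and hence

$$we^{\theta'\omega(y-K)}=\big(we^{\theta\omega(y-K)}\big)^{1-\varepsilon}w^\varepsilon\le e^{(1-\varepsilon)(T\Lambda(\theta)-K)}\,e^{-\varepsilon y}.$$

Since $\varepsilon\le1/2$, the sum in (10) is at most $e^{K/2}\le e^{(1-\varepsilon)K}$. Therefore

$$\sum_{c:\,y(c)>K}w(c)\,e^{\theta'\omega(y(c)-K)}\le e^{(1-\varepsilon)T\Lambda(\theta)}.$$

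Let $W_U=Z+\omega(y(c_U)-K)$. Apply the first part of Lemma 3 on the event $y(c_U)\le K$, and the second part to each remaining profile. We obtain

$$\mathbb Ee^{\theta'W_U}\le\cosh(\nu\theta')^T\big(1+e^{(1-\varepsilon)T\Lambda(\theta)}\big)\le2e^{(1-\varepsilon)T(\ln\cosh(\nu\theta)+\Lambda(\theta))},$$

where the last step uses the convexity of $\ln\cosh$. By Jensen's inequality, the same bound holds for $W=\int_0^1W_U\,dU$. Markov's inequality and optimisation over $\theta$ give

$$\mathbb P(W\ge\delta T)\le2e^{-(1-\varepsilon)TJ(\delta)}.$$

Finally, Lemma 2, (9) and (7) give

$$\bar R-W\le\Gamma_T+\omega(K+hPM/2)\le\Gamma_T+P(\kappa-1)(\zeta V+2\omega)\le T\Delta_T.$$

This proves (3). ∎

### 5.3 How Effective is Sampling

By (1), $\Lambda(\theta)=0$ for $\theta\le\beta/\omega$. Taking $\theta=\delta/(\nu^2+\omega\delta/\beta)$ and using $\ln\cosh z\le z^2/2$, we get

$$J(\delta)\ge\frac{\delta^2}{2(\nu^2+\omega\delta/\beta)}.\tag{12}$$

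This is a Bernstein bound whose range parameter, $\omega/\beta$, is independent of $T$, $P$, $s$ and the speeds.

If $\nu=0$, the convexity of $-\ln p_m$ shows that $J$ interpolates linearly between the values

$$J(\omega m/P)=-\ln p_m,\qquad0\le m\le P-\beta,\tag{13}$$

and is infinite beyond them. By (1), the convex function $-\beta\ln(1-\delta/\omega)$ lies below these values. Thus, for $0<\delta<\omega$,

$$\mathbb P\big(\bar R/T\ge\Delta_T+\delta\big)\le2\,(1-\delta/\omega)^{(1-\varepsilon)\beta T}.\tag{14}$$

The quantity $p_m^T$ in (3) and (13) is the chance that $T$ consecutive samples all overlook the same $m$ silent workers. At the exponential scale, no schedule produces an excess error of $\omega m/P$ more easily than that.

## 6 EVALUATION

We evaluate Theorem 1 analytically, by constructing problems and schedules that attain it.

### 6.1 Setup

Fix a barrier and the parameters $s,\sigma,\omega,\nu$. The *worst-case failure exponent* is

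$$\mathcal E(\delta)=\inf_{\text{problems}}\ \liminf_{T\to\infty}\ -\frac1T\ln\sup_{\text{schedulers}}\mathbb P(\bar R\ge\delta T).$$

The infimum is over problems satisfying (A1)–(A3) with these values of $\omega$ and $\nu$, and any $d,D,L,\zeta$. In the proofs of Theorems 2 and 4, implied constants may depend on everything except $T$.

Each construction uses a *plan*, which is a fixed order in which jobs run one at a time, so that $\tilde x_t=x_t$. The scheduler follows the plan while the barrier admits it, and continues arbitrarily otherwise. In a *round* of a set of workers, each member runs one job.

### 6.2 Accuracy

**Theorem 2 (exact exponent).** *Consider any symmetric barrier, and let $m_*$ be the largest $m<P$ with $p_m>0$. Then*

$$\mathcal E(\delta)=J(\delta)\qquad\text{for }0<\delta<\delta_{\max}:=\nu+\omega m_*/P.$$

*For $\delta>\delta_{\max}$, both sides are infinite.*

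*Proof.* **The bound $\mathcal E\ge J$.** A partition carries at most $(T+1)^{PM}=e^{o(T)}$ profiles. Lemma 3, the first inequality of (11) and Jensen's inequality give

$$\mathbb E\exp\Big(\theta Z+\theta\omega\int_0^1y(c_U)\,dU\Big)\le e^{T(\ln\cosh(\nu\theta)+\Lambda(\theta))+o(T)}.$$

By Lemma 2 and (9), $\bar R\le Z+\omega\int_0^1y(c_U)\,dU+O(\sqrt T)$. Markov's inequality now gives $\mathcal E\ge J$. Since $\ln\cosh(\nu\theta)+\Lambda(\theta)=\theta\delta_{\max}+O(1)$ as $\theta\to\infty$, the function $J$ is infinite above $\delta_{\max}$. Below $\delta_{\max}$ it is finite and convex, and the supremum in (2) is attained.

**Choice of parameters.** For the converse, fix $\delta'\in(\delta,\delta_{\max})$ and let $\theta$ attain $J(\delta')$. Put $a=\nu\tanh(\nu\theta)$ and $H=\theta a-\ln\cosh(\nu\theta)$. Let $m_1\le m_2$ be the smallest and largest maximisers in $\Lambda(\theta)$. The first-order condition at $\theta$ gives $\lambda\in[0,1]$ with

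$$\delta'=a+\frac\omega P\big(\lambda m_1+(1-\lambda)m_2\big).\tag{15}$$

This also holds if $\theta=0$, because then $a=m_1=0$. If $m_1=m_2$, take $\lambda=0$. Substituting (15) into (2) gives

$$J(\delta')=H-\lambda\ln p_{m_1}-(1-\lambda)\ln p_{m_2}.\tag{16}$$

**The problem.** Choose sets of workers $B_1\subseteq B_2$ of sizes $m_1,m_2$, and let $0<\gamma\le\min\{\omega/P,(\delta'-\delta)/3\}$. On $\mathcal X=\{(z,z'):0\le z'\le z\le1\}$ define

$$\varphi_i=-\gamma(z+z')+\omega z\,\mathbf 1\{i\in B_1\}+\omega z'\,\mathbf 1\{i\in B_2\setminus B_1\},\qquad f_i=\varphi_i+az.$$

The $t$th job returns $\nabla f_i-(\nu\chi_t,0)$, where $i$ is its worker and the $\chi_t$ are independent fair signs. Since $z$, $z'$ and $z-z'$ lie in $[0,1]$, the assumptions hold with the given $\omega$ and $\nu$.

**The plan.** Phase 1 consists of $\lfloor\lambda T/(P-m_1)\rfloor$ rounds of the workers outside $B_1$. Phase 2 fills the remaining time with rounds of the workers outside $B_2$. Only members of $B_1$ can lag in phase 1, and only members of $B_2$ in phase 2. Hence the plan is admitted with probability at least

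$$p_{m_1}^{\lambda T+O(1)}\,p_{m_2}^{(1-\lambda)T+O(1)},\tag{17}$$

independently of the signs.

**The planned trajectory.** We use Cramér's change of measure [22]. Under $\mathbb Q$, let the signs be independent with mean $\tanh(\nu\theta)$. The mean gradient of worker $i$ is then $\nabla\varphi_i$. By (5) and linearity, for every interval $I$ and every $u\in\mathcal X$,

$$\mathbb E_{\mathbb Q}\sum_{t\in I}\big(\varphi_{i_t}(x_t)-\varphi_{i_t}(u)\big)\le O(\sqrt T).\tag{18}$$

In phase 2, take $u=(1,1)$. Each summand is at least $\gamma(1-z_t')$, so $\mathbb E_{\mathbb Q}\sum(1-z_t')=O(\sqrt T)$ over this phase.

If phase 1 is non-empty, then $m_2>m_1$, and $\gamma\le\omega/P$ gives

$$\sum_{i\notin B_1}\big(\varphi_i(z,z')-\varphi_i(1,0)\big)\ge(P-m_1)\gamma(1-z).$$

Replacing each iterate by the first iterate of its round changes the sums involved by $O(\sqrt T)$, since the total path length is at most $V$. So (18) with $u=(1,0)$ gives $\mathbb E_{\mathbb Q}\sum(1-z_t)=O(\sqrt T)$ over phase 1.

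Because $\bar f(x^*)\le\bar f(0,0)=0$, we have

$$\bar f(z,z')-\bar f(x^*)\ge\max\Big\{\Big(a+\frac{\omega m_1}P\Big)z,\ \Big(a+\frac{\omega m_2}P\Big)z'\Big\}-2\gamma.$$

By (15) and Markov's inequality, the planned trajectory has $\bar R/T\ge\delta'-3\gamma\ge\delta$ with $\mathbb Q$-probability tending to one.

The likelihood ratio is $d\mathbb Q/d\mathbb P=\prod_{t\le T}e^{\nu\theta\chi_t}/\cosh(\nu\theta)$. Its logarithm, divided by $T$, tends to $H$ in $\mathbb Q$-probability. Hence the same event has $\mathbb P$-probability at least $e^{-TH-o(T)}$. Multiplying by (17) and using (16), we get

$$\mathbb P(\bar R\ge\delta T)\ge e^{-TJ(\delta')-o(T)}.$$

Let $\delta'\downarrow\delta$. Since $J$ is continuous on $(0,\delta_{\max})$, we conclude that $\mathcal E(\delta)\le J(\delta)$. ∎

*Results.* The function $J$ in Theorem 1 cannot be increased, even for linear losses in two dimensions. Under ASP the plan is always admitted. With $\nu=0$ and large $T$, any error below $\omega(1-1/P)$ can then be forced with certainty, although $R[X]=O(\sqrt T)$.

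### 6.3 Robustness to Stragglers

We next allow any training method. Its jobs may compute and transmit anything, but they obey the PSP barrier and the scheduler. Information about $f_j$ leaves worker $j$ only through its commits. After $T$ commits the method outputs a possibly random $\hat x\in\mathcal X$.

**Theorem 3 (lower bound for all algorithms).** *Let $\beta\ge1$, $1\le m\le P-\beta$ and $\delta<\omega m/P$. For every such method and every $T$, there are a scheduler and a noiseless problem with $L=\zeta=\omega$ and $D=\sqrt2$ such that*

$$\mathbb P\big(\bar f(\hat x)-\bar f(x^*)>\delta\big)\ge\tfrac12\,p_m^T.$$

*Conversely, on every noiseless problem and for every scheduler, the averaged model of Algorithm 1 has error at least $\omega m/P+\Delta_T$ with probability at most $2e\,p_m^T$. Here $\Delta_T$ is taken with $\varepsilon=1/(2-T\ln p_m)$, so it tends to zero as $T\to\infty$.*

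*Proof.* Choose $d>2$ with $(1-2/d)\,\omega m/P>\delta$, and let $\mathcal X$ be the probability simplex in $\mathbb R^d$. Fix a set $B$ of $m$ workers and a uniformly random coordinate $l$. Put $f_j(x)=\omega(1-x^{(l)})$ for $j\in B$, and $f_j=0$ otherwise.

The plan runs rounds of the workers outside $B$. It is admitted with probability at least $p_m^T$, independently of $l$. On that event $\hat x$ is independent of $l$. At least half of the coordinates of $\hat x$ are at most $2/d$, and if $l$ is one of them, the error exceeds $\delta$. Averaging over $l$ shows that some fixed $l$ gives the lower bound.

The converse follows from (3) and (13), since $p_m^{-\varepsilon T}\le e$. ∎

*Results.* With noiseless gradients and at these error levels, the tail of plain SGD matches that of the best method under PSP. The two probability bounds differ by the factor $4e$.

### 6.4 Sampling Settings

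**Corollary 1 (critical sample size).** *Let $0<\delta<\nu$, and put $\beta_0=(\omega/\nu)\operatorname{artanh}(\delta/\nu)$. PSP has the same exponent $\mathcal E(\delta)$ as the full barrier $\beta=P$ if and only if*

$$\beta\ge P\big(1-e^{-\beta_0/P}\big).$$

*In particular, $\beta\ge\beta_0$ suffices for every $P$.*

*Proof.* For the full barrier, $\Lambda=0$, and the supremum in (2) is attained only at $\theta_0=\beta_0/\omega$. For any $\beta$, the supremum is attained and $\Lambda\ge0$. By Theorem 2, the two exponents therefore agree exactly when $\Lambda(\theta_0)=0$. Since $p_m\le p_1^m$, this is equivalent to $1-\beta/P\le e^{-\beta_0/P}$. ∎

For example, if $\omega=10\nu$ and $\delta=\nu/5$, then $\beta_0\approx2.03$. Three samples suffice however large the system is.

We now drop symmetry. Let $\pi=(A_1,\dots,A_r)$ be an ordered partition of $[P]$ into $r\ge2$ non-empty parts. Write $\pi(i)$ for the union of the parts after the one containing $i$, and define

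$$C(\pi)=-\sum_i\ln p_i(\pi(i)),\qquad N(\pi)=\sum_i|\pi(i)|,\qquad\Psi=P\min_\pi\frac{C(\pi)}{N(\pi)}\in[0,\infty].$$

The constant $\Psi$ is a directed, multiway analogue of the sparsest cut.

**Theorem 4 (general sampling strategies).** *Let $\nu=0$. Every general barrier has $\mathcal E(\delta)\ge\Psi\delta/\omega$ for all $\delta>0$. Equality holds for $0<\delta<\omega N(\pi)/P^2$, where $\pi$ is any partition attaining $\Psi$.*

*Proof.* Fix a profile $c$ with at most $M$ blocks. For each $k$, sorting the workers by $b(i,k)$ gives an ordered partition $\pi_k$. If it has only one part, set $C(\pi_k)=N(\pi_k)=0$. Then $N(c)=\sum_kN(\pi_k)$.

Call $k$ *clean* if no $n_j^b$ with $b\ge1$ lies in $[k-h,k-1]$. At most $hPM$ values of $k$ are not clean. For clean $k$, every job $(i,k)$ with a finite block has $B_{i,k}=\pi_k(i)$, and the other workers have $\pi_k(i)=\emptyset$. Whenever $N(c)>hP^3M$, it follows that

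$$-\ln w(c)\ge\sum_{k\text{ clean}}C(\pi_k)\ge\frac\Psi P\big(N(c)-hP^3M\big).$$

If $\bar R\ge\delta T$, Lemma 2 gives a shift $U$ with $N(c_U)\ge P(\delta T-\Gamma_T)/\omega$. There are at most $(T+1)^{PM}=e^{o(T)}$ profiles with at most $M$ blocks. Lemma 3 with $\theta=0$ and a union bound give $\mathcal E(\delta)\ge\Psi\delta/\omega$.

For equality we may assume $\Psi<\infty$. Take a minimising $\pi$, a number $\lambda<1$ with $\lambda\omega N(\pi)/P^2>\delta$, and a small $\gamma\in(0,\omega/2]$. On $\mathcal X=\{x\in\mathbb R_{\ge0}^r:\sum_lx^{(l)}\le1\}$, give each worker $i\in A_l$ the loss

$$f_i(x)=\frac\omega2\sum_{l'\ne l}x^{(l')}-\gamma\sum_{l'}x^{(l')}.$$

Assumption (A2) holds with oscillation $\omega$. Let $k_0=\lfloor\lambda T/P\rfloor$. The plan runs $\lfloor T/P\rfloor-k_0$ rounds of all workers, then $k_0$ rounds of $A_1$, then $k_0$ rounds of $A_2$, and so on. Nobody lags in the initial rounds. Afterwards, only members of $\pi(i)$ can lag a job of $i$. The plan is therefore admitted with probability at least $e^{-k_0C(\pi)}$.

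Let $u$ be the $l$th unit vector. For $i\in A_l$ we have $f_i(x)-f_i(u)\ge\gamma(1-x^{(l)})$. By (5), the sum of $1-x_t^{(l)}$ over the rounds of $A_l$ is $O(\sqrt T)$. Also,

$$\bar f(x)-\bar f(x^*)\ge\frac\omega2\Big(1-\frac{|A_l|}P\Big)x^{(l)}-\gamma.$$

Every term of $\bar R$ is non-negative, and $\sum_l|A_l|(P-|A_l|)=2N(\pi)$. Hence

$$\bar R\ge k_0\,\omega N(\pi)/P-\gamma T-O(\sqrt T),$$

which exceeds $\delta T$ for small $\gamma$ and large $T$. Thus $\mathcal E(\delta)\le\lambda C(\pi)/P$. Letting $\lambda\downarrow\delta P^2/(\omega N(\pi))$ completes the proof. ∎

We apply the theorem to the three strategies of Section 3.2.

- *Fresh uniform samples.* Here $p_i(B)\le(1-\beta/P)^{|B|}$, with equality for singletons. The partition $([P]\setminus\{j\},\{j\})$ is therefore optimal, and $\Psi=-P\ln(1-\beta/P)$.
- *Two fixed groups.* Suppose that $\beta/2$ workers are drawn uniformly from each of two groups of sizes $P_1\le P_2$. The same argument, with $j$ in the larger group, gives $\Psi=-P\ln(1-\beta/(2P_2))$. This is at least $\beta/2$ and at most the value for uniform samples.
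- *Fixed samples.* Draw an arc from each worker to the members of its sample. If this graph is strongly connected, some arc leaves the first part of every $\pi$, so $\Psi=\infty$. Otherwise a proper non-empty set $A$ has no outgoing arc. Then $\pi=(A,[P]\setminus A)$ gives $\Psi=0$, and the construction forces a constant error with certainty.

*Results.* By the criterion of Corollary 1, the sample size needed depends on the heterogeneity, the noise and the target error, and it stays bounded as $P$ grows. In the range of Theorem 4, fixed grouping never improves on uniform sampling, and fixed samples are safe exactly when their graph is strongly connected.

### 6.5 Staleness

It remains to check the deterministic term (4).

**Proposition 5.** *For all $L,D,\sigma>0$ and $T\ge Ph$, there are a noiseless one-dimensional problem and a plan admitted by every general barrier such that*

$$\bar R/T\ge\frac{LD}{1296}\sqrt{Ph/T}.$$

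*Proof.* Suppose first that $\sigma\le D/(L\sqrt{Ph})$. Take $f_i(x)=ax$ on $[0,D]$, with $a=\frac L4\sqrt{Ph/T}$ and $x_1=D$, and run rounds of all workers. The model moves by at most $2\sigma a\sqrt T\le D/2$. Thus $\bar R/T\ge aD/2$, which suffices.

Otherwise, take $f_i(x)=\frac L3(|x|+2\alpha_ix)$ on $[-D/2,D/2]$. Let $\lfloor P/2\rfloor$ workers have $\alpha_i=1$, as many have $\alpha_i=-1$, and any remaining worker have $\alpha_i=0$. Then $\bar f(x)=L|x|/3$.

In each period of $Ph$ commits, the workers with $\alpha_i=1$ run $h$ rounds, and then the others run $h$ rounds. No worker ever lags. Each of the first $q=h\lfloor P/2\rfloor\ge Ph/3$ steps of a period moves the model left by at least $\gamma=\sigma L/(3\sqrt T)$, or ends at $-D/2$.

Put $\rho=\frac D{36}\sqrt{Ph/T}$, so that $\rho<D/2$ and $\rho\le q\gamma/4$. At most $\lceil q/2\rceil$ of the first $q+1$ iterates of a period lie in $(-\rho,\rho)$, so at least $q/2$ lie outside it. There are at least $T/(2Ph)$ complete periods. Hence

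$$\bar R\ge\frac T{2Ph}\cdot\frac q2\cdot\frac{L\rho}3\ge\frac{TL\rho}{36},$$

which is the claimed bound. ∎

*Results.* No choice of $\sigma$ improves the worst-case order of (4).

## 7 CONCLUSION

We have determined the worst-case failure exponent of convex Lipschitz SGD under PSP, on a bounded domain with bounded stochastic gradients. The guarantee concerns the federated objective, needs no model of the lags, and holds against a scheduler that knows every barrier sample. One sampled peer gives the same worst-case order of error as a full barrier. The sample size determines how quickly the probability of a larger error decays.

The results have several limits. They count updates rather than elapsed time, and they concern the average error rather than the last iterate. They do not cover a worker that redraws its sample without limit while waiting. Optimality among all algorithms is proved only for noiseless gradients at the levels $\omega m/P$, and exactness for asymmetric barriers only in the range of Theorem 4. The remaining cases are open.

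## REFERENCES

[1] J. Zhao, R. Han, Y. Yang, B. Catterall, C. H. Liu, L. Y. Chen, R. Mortier, J. Crowcroft, and L. Wang, "Federated learning with heterogeneity-aware probabilistic synchronous parallel on edge," *IEEE Trans. Services Comput.*, vol. 15, no. 2, pp. 614–626, 2022.

[2] L. Wang, B. Catterall, and R. Mortier, "Probabilistic synchronous parallel," 2017, *arXiv:1709.07772*.

[3] Q. Ho et al., "More effective distributed ML via a stale synchronous parallel parameter server," in *Proc. Neural Inf. Process. Syst.*, 2013.

[4] W. Dai, A. Kumar, J. Wei, Q. Ho, G. Gibson, and E. P. Xing, "High-performance distributed ML at scale through parameter server consistency models," in *Proc. AAAI Conf. Artif. Intell.*, 2015.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Mach. Learn.*, 2003.

[6] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," in *Proc. Neural Inf. Process. Syst.*, 2015.

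[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," 2022, *arXiv:2206.07638*.

[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," 2022, *arXiv:2206.08307*.

[9] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," 2026, *arXiv:2606.13287*.

[10] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," 2026, *arXiv:2605.13434*.

[11] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. Neural Inf. Process. Syst.*, 2023.

[12] A. Maranjyan, "First provably optimal asynchronous SGD for homogeneous and heterogeneous data," 2026, *arXiv:2601.02523*.

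[13] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," 2021, *arXiv:2106.04159*.

[14] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," 2022, *arXiv:2205.13648*.

[15] D. Bajović, D. Jakovetić, and S. Kar, "Large deviations rates for stochastic gradient descent with strongly convex functions," 2022, *arXiv:2211.00969*.

[16] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, and A. H. Sayed, "Tight long-term tail decay of (clipped) SGD in non-convex optimization," 2026, *arXiv:2602.05657*.

[17] D. Bajović, J. Xavier, J. M. F. Moura, and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," 2012, *arXiv:1202.6389*.

[18] A. G. Greenberg, S. Shenker, and A. L. Stolyar, "Asynchronous updates in large parallel systems," in *Proc. ACM SIGMETRICS*, 1996.

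[19] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," 2026, *arXiv:2604.16090*.

[20] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, pp. 753–782, 1998.

[21] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, pp. 477–481, 1936.

[22] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
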